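# Limits of Dimensionality Reduction with Subspace Structure Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two disjoint subspaces of any dimension can be projected orthogonally onto a plane without changing the angle between them. This observation of Arpit, Nwogu and Govindaraju suggests that labeled data from $K$ independent subspaces can be reduced to a dimension depending only on $K$ with no loss of separation. We show that, on the contrary, it may be impossible to remove a single dimension. In arbitrarily high dimension we construct eight independent subspaces for which every proper orthogonal projection annihilates a class, destroys independence, or moves two orthogonal classes closer by an absolute constant. If right angles must be kept exactly, six subspaces are already incompressible, whereas any five can be reduced to 24 dimensions. We also show that keeping the one-versus-rest margins takes exactly $K^2$ orthonormal vectors in the worst case for $K\ge3$, and that keeping the pairwise margins with an arbitrary linear map takes $\Theta(K^2)$.

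## 1 Introduction

Face recognition and motion segmentation are often treated by placing each class on its own linear subspace [5, 15]. Two properties of this model matter to the algorithms that use it. Independence of the subspaces makes sparse representations select the correct class [5]. The principal angles between them control the sensitivity of classification to noise [9, 14]. A dimensionality reduction step should ideally keep both.

Random projections keep angles approximately [2, 12]. In particular, Jiao, Li and Gu [10] preserve all principal angles among $K$ subspaces of dimension $d$ to within a factor $1\pm\varepsilon$, using $O(\varepsilon^{-2}\max\{d,\log K\})$ dimensions. Such maps keep the dimension of every class, so the images can be independent only in $Kd$ or more dimensions. Arpit, Nwogu and Govindaraju [1] instead use the labels to collapse the classes. For two classes they keep independence and the smallest angle with two orthonormal vectors. For $K$ classes they propose $2K$ orthonormal vectors, taken from the span of the data, to keep independence. The lower bounds for Johnson–Lindenstrauss maps [11] and subspace embeddings [13] concern maps that preserve lengths, so they do not apply here. We know of no earlier lower bound in this setting beyond the trivial $K$.

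In this paper we determine how far the two-class phenomenon extends. The table lists the worst-case number of projection vectors needed in $\mathbb R^n$.

| Kept in addition to independence | Projection vectors | Number needed |
|---|---|---|
| nothing | orthonormal | $K$ (standard) |
| right angles, $K\le5$ | orthonormal | at most $24$ (Theorem 1) |
| right angles, $K=6$ | orthonormal | $n$ (Theorem 1) |
| right angles up to a constant error, $K=8$ | orthonormal | $n$ (Theorem 2) |
| pairwise margins up to a constant error, $K=6$ | orthonormal | $n$ (Theorem 2) |
| one-versus-rest margins, $K\ge3$ | orthonormal | $K^2$ (Theorem 3) |
| pairwise margins up to any fixed error below $1/2$ | arbitrary | $\Theta(K^2)$ (Theorem 4) |

Theorem 2 is our main result. The example in Theorem 3 also shows that the particular $2K$ vectors prescribed in [1, Theorem 2] can fail to preserve independence.

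## 2 Preliminaries

Nonzero subspaces $S_1,\dots,S_K$ of dimensions $d_1,\dots,d_K$ are *independent* if their sum is direct. We take this sum to be all of $\mathbb R^n$. Equivalently, projection vectors are chosen from the span of the data, as in the algorithm of [1]. The norm of a matrix is its operator norm, and "projector" means orthogonal projector.

**Definition 1** (Margins [1]). The margin between $S_i$ and $S_j$ is
$$\gamma_{ij}=\max\{\langle x,y\rangle: x\in S_i,\ y\in S_j,\ \|x\|=\|y\|=1\}.$$
A maximizing pair is a *first principal pair*. The *one-versus-rest margin* $\gamma_k$ is the margin between $S_k$ and $C_k=\sum_{j\ne k}S_j$.

A smaller margin means better separation, and margin zero means orthogonality.

For $P\in\mathbb R^{n\times m}$, write $\bar S_k=P^TS_k$, and let $\bar\gamma_{ij}$ and $\bar\gamma_k$ be the margins of the images. We say that $P$ *preserves structure* if the $\bar S_k$ are nonzero and independent. We call $P$ *orthonormal* if $P^TP=I$. In that case we may replace $P^T$ by the projector $\Pi=PP^T$, which gives the same inner products. Throughout, $N=\ker P^T$, $N_k=N\cap S_k$, and $\Phi$ is the projector onto $N$.

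**Lemma 1.** *$P$ preserves structure if and only if $N=N_1\oplus\dots\oplus N_K$ and $N_k\ne S_k$ for every $k$.*

*Proof:* For $x_k\in S_k$, the relation $\sum_kP^Tx_k=0$ means $\sum_kx_k\in N$. The images are independent exactly when this forces every $x_k\in N$. Also, $\bar S_k\neq0$ exactly when $N_k\ne S_k$. $\square$

Independence alone therefore costs exactly $K$ vectors, by the usual dual basis argument. Choose nonzero $w_k\in C_k^\perp$ and project onto their span. The kernel is $\bigoplus_k(S_k\cap w_k^\perp)$, so each class becomes a line. Our question is what it costs to keep the separation as well.

## 3 Proposed Construction

The incompressible examples all have one form. Let $K\in\{6,8\}$ and $0<c\le1/80$. Let $M_3,\dots,M_K$ be matrices with $d$ rows and norm at most $1$, and put $M=[M_3\ \cdots\ M_K]$. Define
$$
G=\begin{pmatrix}I_d&0&cM\\0&I_d&cM\\cM^T&cM^T&I\end{pmatrix},\qquad \rho:=\|G-I\|\le\sqrt{12}\,c<\frac1{21}.
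$$
Split $B=G^{1/2}$ into the corresponding blocks $[B_1\ \cdots\ B_K]$, and let $S_k$ be the column space of $B_k$. These subspaces are independent, and each $B_k$ has orthonormal columns. Moreover $S_1\perp S_2$, the classes $S_3,\dots,S_K$ are mutually orthogonal, and $B_1^TB_k=B_2^TB_k=cM_k$ for $k\ge3$.

We always take $M_3=M_4$, $M_5=M_6$ and, when present, $M_7=M_8$. The pairs $(1,2),(3,4),\dots$ are called *twins*. Twins $(i,j)$ are orthogonal and satisfy $B_l^TB_i=B_l^TB_j$ for every other $l$.

Given a structure-preserving $P$, let $F_k$ be the projector onto $B_k^TN_k$, and let $Q_k=I-F_k$. Thus $F_k$ describes, in coordinates, the discarded part of class $k$. If $S_k$ is a line, then $F_k=0$.

**Theorem 1.**

*(a) For every $d\ge1$ there are six independent subspaces spanning $\mathbb R^n$, $n=4d+2$, such that every orthonormal $P$ that preserves structure and keeps orthogonal classes orthogonal has $m=n$.*

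*(b) Any $K\le5$ independent subspaces admit such a $P$ with $m\le24$.*

*Proof:* (a) Let $M_3=M_4=D$ be diagonal with distinct entries in $(0,1]$. Let $M_5=M_6=w$ be a unit column vector with no zero entry.

Suppose $(i,j)$ are twins and $F_ih=F_jh=0$. Put $x=B_ih$ and $y=B_jh$. Then $x-y$ is orthogonal to $N_i$, to $N_j$, and to every other class. By Lemma 1 it is orthogonal to $N$, so $\Phi x=\Phi y$. Since the twins remain orthogonal,
$$0=\langle\Pi x,\Pi y\rangle=\langle x,y\rangle-\langle\Phi x,\Phi y\rangle=-\|\Phi x\|^2.$$
Hence $x\perp N$. We have shown that
$$F_ih=F_jh=0\quad\Longrightarrow\quad F_lB_l^TB_ih=0\ \text{ for all } l.\tag{1}$$

Let $H=\ker F_1\cap\ker F_2$. Applying (1) to the lines $(5,6)$ gives $w\in H$. If $h\in H$, applying it to $(1,2)$ gives $F_3Dh=F_4Dh=0$, and applying it next to $(3,4)$ gives $D^2h\in H$. The vectors $w,D^2w,D^4w,\dots$ span $\mathbb R^d$ by the Vandermonde determinant. Thus $H=\mathbb R^d$, all $F_k$ vanish, and $N=0$.

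(b) Order the classes so that $d_1\le\dots\le d_K$. Suppose first that $d_k\ge k$ for every $k$. Since $\dim C_k^\perp=d_k$, we can successively choose orthonormal vectors $w_k\in C_k^\perp$. Then $P=[w_1\ \cdots\ w_K]$ sends the classes onto the coordinate axes.

Otherwise $d_k<k$ for some $k\ge2$, and $U=S_1+\dots+S_k$ has dimension at most $k(k-1)$. For each $j>k$, choose a nonzero subspace $R_j\subseteq S_j$ of dimension at most $\dim U$ that contains the projection of $U$ onto $S_j$. Take
$$N=\bigoplus_{j>k}(S_j\cap R_j^\perp).$$
This preserves structure, and $m\le k(k-1)(6-k)\le24$. Since $N\perp U$, every inner product involving a vector of $U$ is unchanged.

At most three classes lie outside $U$. If one of them is orthogonal to the others, then $\Pi$ maps it into itself and maps the sum of the others into itself, so these right angles survive. The only case left is $k=2$, $K=5$, with exactly one orthogonal pair outside $U$. Relabel so that this pair is $S_3\perp S_4$, and enlarge $R_5$ to contain the projection of $R_3+R_4$ onto $S_5$. Now $R_3,R_4\perp N$, so $\Pi S_3=R_3$ and $\Pi S_4=R_4$ are orthogonal. In this case $m\le2+2+2+6$. $\square$

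Geometrically, (1) says that discarding a direction on which two orthogonal vectors have the same nonzero component makes them correlated. In statistics this is the effect of conditioning on a common consequence of two independent causes [3]. Here the two lines start a chain of such constraints, and the chain reaches every coordinate.

The chain has length $d$, so this argument gives no useful bound once an error is allowed at each step. Our main theorem tolerates an error that does not depend on $d$.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following hold for every $d\ge2$.*

*(a) There are eight independent subspaces spanning $\mathbb R^n$, $n=6d+2$, such that every structure-preserving orthonormal $P$ with $m<n$ has a pair of classes with $\gamma_{ij}=0$ and $\bar\gamma_{ij}>\varepsilon_0$.*

*(b) There are six independent $d$-dimensional subspaces spanning $\mathbb R^n$, $n=6d$, such that every structure-preserving orthonormal $P$ with $m<n$ has a pair of classes with $|\bar\gamma_{ij}-\gamma_{ij}|>\varepsilon_0$.*

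The proof needs three lemmas. The first replaces $D^2$ by two matrices that have no common nearly invariant subspace. The other two show that $F_1+F_2$ has a spectral gap, which lets us replace the whole chain by a single step.

### 3.1 Implementation

The next lemma is a real symmetric variant of the theorem of Herrero and Szarek [8] that some matrices are uniformly far from all reducible matrices. The method, which combines random matrices with nets of subspaces, is also theirs. We give a proof because we need one isolated eigenvalue.

**Lemma 2.** *Let $\delta=10^{-11}$. For every $d\ge2$ there are symmetric $d\times d$ matrices $T,T'$ with spectra in $[0.9,1]$ such that the two largest eigenvalues of $T$ differ by at least $0.06$, and*
$$\max\{\|(I-E)TE\|,\ \|(I-E)T'E\|\}>\delta$$
*for every projector $E\ne0,I$.*

*Proof:* Let $Z$ be a $d\times d$ matrix of independent standard Gaussians, and set
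$$X=\frac{Z+Z^T}{16\sqrt d},\qquad T=0.91I+0.08\,e_1e_1^T+0.01X.$$
Let $X',T'$ be an independent copy. Since $\mathbb E\|Z\|\le2\sqrt d$ (see [4]), Markov's inequality gives $\|X\|,\|X'\|\le1$ with probability at least $1/2$. On this event the spectral conditions hold.

Replacing $E$ by $I-E$ if necessary, we need only consider ranks $1\le r\le d/2$. Put $p=r(d-r)$.

Fix $E$ of rank $r$. In orthonormal bases, the block $(I-E)TE$ has $p$ independent Gaussian entries of variance $\sigma^2=2/(1600^2d)$. If its norm is at most $3\delta$, these entries lie in a Euclidean ball of radius $R=3\delta\sqrt r$. The ball has volume at most $(2\pi\mathrm eR^2/p)^{p/2}$, and the density is at most $(2\pi\sigma^2)^{-p/2}$. The probability is therefore at most
$$\bigl(\mathrm eR^2/(p\sigma^2)\bigr)^{p/2}\le(8000\delta)^p.$$
The probability that this happens for both $T$ and $T'$ is at most $(8000\delta)^{2p}$.

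Next we construct a net. By volume comparison, the $d\times r$ matrices with orthonormal columns contain a $1/2$-net of size at most $5^{rd}\le25^p$. Suppose $V$ is within $1/2$ of a net point $U$, and let $[U\ U_\perp]$ be orthogonal. Then $V$ has the same column space as $U+U_\perp Y$, where $Y=U_\perp^TV(U^TV)^{-1}$ has norm at most $1$. These matrices $Y$ have a $\delta$-net of size at most $(3/\delta)^p$. If $\|Y-Y'\|\le\delta$, every unit vector in either column space is within $\delta$ of the other space, so the two projectors differ by at most $\delta$. Hence the rank $r$ projectors have a $\delta$-net of size at most $(75/\delta)^p$.

When $\|T\|\le1$, moving $E$ by $\delta$ moves $(I-E)TE$ by at most $2\delta$, and likewise for $T'$. Thus the probability that $\|X\|,\|X'\|\le1$ and the conclusion fails is at most
$$\sum_{1\le r\le d/2}(75\cdot8000^2\,\delta)^{r(d-r)}\le\sum_{r\ge1}0.048^{\,r}<\frac12.\qquad\square$$

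For Theorem 2 we take
$$c=10^{-5},\qquad M_3=M_4=T^{1/2},\qquad M_5=M_6=(T')^{1/2}.$$
Part (b) uses these six classes. Part (a) adds two lines, with $M_7=M_8=e_1$. The constants are
$$\xi=(\delta/40)^2,\qquad\varepsilon_0=c^2\xi/17.$$

### 3.2 Justification

Throughout this subsection, $P$ is orthonormal, preserves structure, and satisfies
$$\bar\gamma_{ij}\le\varepsilon_0\quad\text{whenever }\gamma_{ij}=0.\tag{2}$$
For $v\in\mathbb R^d$ define
$$A=\tfrac12(F_1+F_2),\qquad a(v)=v^TAv,\qquad b(v)=\sum_{k=3}^6\|F_kM_kv\|^2.$$
Both $\sqrt a$ and $\sqrt b$ are seminorms, with $a(v)\le\|v\|^2$ and $b(v)\le4\|v\|^2$. We first prove an approximate form of (1).

**Lemma 3.** *For every unit vector $v$,*
$$b(v-Av)\le4.4\,a(v)+\xi/4.\tag{3}$$
*For every $J\subseteq\{3,\dots,K\}$ with $|J|\le4$, all vectors $z_k$ of norm at most $1$, and all signs $s_k$,*
$$a\Bigl(\sum_{k\in J}M_kQ_kz_k\Bigr)\le1.1\,a\Bigl(\sum_{k\in J}s_kM_kQ_kz_k\Bigr)+\xi.\tag{4}$$

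*Proof:* Let $F=\operatorname{diag}(F_1,\dots,F_K)$ and $q(x)=\|FB^Tx\|^2=\sum_l\|F_lB_l^Tx\|^2$. By Lemma 1, the matrix $BF$ has column space $N$. Its nonzero squared singular values lie in $[1-\rho,1+\rho]$. Therefore
$$(1-\rho)\|\Phi x\|^2\le q(x)\le(1+\rho)\|\Phi x\|^2.\tag{5}$$

Take at most four vectors $x_k$ of norm at most $1$ from distinct, mutually orthogonal classes. For $k\ne l$, (2) gives
$$|\langle\Phi x_k,\Phi x_l\rangle|=|\langle\Pi x_k,\Pi x_l\rangle|\le\varepsilon_0.$$
At most four unordered pairs receive opposite signs, so inserting the signs changes $\|\Phi\sum x_k\|^2$ by at most $16\varepsilon_0$. Using (5) and $\rho<1/21$,
$$q\Bigl(\sum x_k\Bigr)\le1.1\,q\Bigl(\sum s_kx_k\Bigr)+c^2\xi.\tag{6}$$

For $x_k=B_kQ_kz_k$, only the terms $l=1,2$ contribute to $q$. Thus $q(\sum s_kx_k)=2c^2a(\sum s_kM_kQ_kz_k)$, and (4) follows.

Similarly, $q(B_1Q_1v\pm B_2Q_2v)=c^2b((Q_1\pm Q_2)v)$, since the lines, if present, contribute nothing. Now $Q_1+Q_2=2(I-A)$ and $(Q_1-Q_2)^2=4A-4A^2\preceq4A$. So (6) gives $4b(v-Av)\le1.1\cdot16\,a(v)+\xi$, which is (3). $\square$

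The next lemma is the key step. It says that a direction is either kept almost perfectly by both $S_1$ and $S_2$, or loses a fixed fraction of its length.

**Lemma 4.** *$A$ has no eigenvalue in $(\xi,\,0.01]$.*

*Proof:* For any unit vector $v$ and $3\le k\le6$, put
$$g_k=M_kF_kM_kv,\qquad y_k=M_kQ_kM_kv=M_k^2v-g_k.$$
Then $\sum_k\langle v,g_k\rangle=b(v)$, and
$$\sum_k\|g_k\|^2\le b(v),\qquad y_3-y_4=g_4-g_3,\qquad y_5-y_6=g_6-g_5.\tag{7}$$

Suppose now that $Av=\nu v$ with $\nu\le0.01$. By (3),
$$b(v)\le\frac{4.4\nu+\xi/4}{0.99^2}\le4.5\nu+0.26\xi\le0.05.$$
Let $y=y_3+y_4+y_5+y_6$. Apply (4) with $z_k=M_kv$ and average over the two sign patterns $(+,-,+,-)$ and $(+,-,-,+)$. The parallelogram law and (7) give
$$a(y)\le1.1\bigl(a(g_3-g_4)+a(g_5-g_6)\bigr)+\xi\le2.2\,b(v)+\xi\le9.9\nu+1.6\xi.$$
On the other hand, $A\succeq\nu vv^T$ and $M_k^2\succeq0.9I$. Hence
$$a(y)\ge\nu\langle v,y\rangle^2\ge\nu\,(3.6-b(v))^2\ge12.6\nu.$$
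Thus $2.7\nu\le1.6\xi$, and so $\nu\le\xi$. $\square$

**Proof of Theorem 2:** Suppose $P$ violates either part. Then $m<n$ and (2) holds. Let $E$ be the spectral projector of $A$ for $[0,\xi]$. By Lemma 4,
$$A\succeq0.01\,(I-E).\tag{8}$$

*Step 1: $E$ is $0$ or $I$.* Let $v$ be a unit vector in the range of $E$, so that $a(v)\le\xi$ and $\|Av\|\le\xi$. By (3), $\sqrt{b(v)}\le\sqrt{4.65\xi}+2\xi$, and hence
$$b(v)\le5\xi.\tag{9}$$
Define $g_k,y_k$ as above. By (7), $\|g_3\pm g_4\|^2\le10\xi$. Then (4) with $J=\{3,4\}$ gives $a(y_3+y_4)\le12\xi$. Since $2Tv=(y_3+y_4)+(g_3+g_4)$,
$$\sqrt{a(Tv)}\le\tfrac12\bigl(\sqrt{12\xi}+\sqrt{10\xi}\bigr)\le4\sqrt\xi.$$
By (8), $\|(I-E)TE\|\le40\sqrt\xi=\delta$. The twins $(5,6)$ give the same bound for $T'$. Lemma 2 now forces $E\in\{0,I\}$.

*Step 2: $E\ne I$.* If $E=I$, then $A\preceq\xi I$, so the projectors $F_1,F_2$ vanish. Also, (9) gives $\|F_kM_k\|^2\le5\xi$ for $3\le k\le6$. Since $M_k^2\succeq0.9I$, these $F_k$ vanish too. Then $N=0$, contrary to $m<n$. So $E=0$, and (8) becomes
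$$a(v)\ge0.01\quad\text{for every unit vector }v.\tag{10}$$

*Step 3: part (a).* Apply (4) to the two lines, with $z_7=z_8=1$ and opposite signs. This gives $4a(e_1)\le\xi$, contradicting (10).

*Step 4: part (b).* Let $u$ be a unit eigenvector of $T$ for its largest eigenvalue $\lambda$. By (10), $\|F_iu\|^2\ge0.01$ for some $i\in\{1,2\}$. Since $T\preceq(\lambda-0.06)I+0.06\,uu^T$,
$$\|Q_iM_3\|^2=\|Q_iTQ_i\|\le\lambda-0.0006,\qquad\text{so}\qquad\|Q_iM_3\|\le\sqrt\lambda-0.0003.$$
Every direction in $\Pi S_i$ is the image of a unit vector $x=B_ih$ with $Q_ih=h$. Every direction in $\Pi S_3$ is the image of a unit vector $y=B_3z$ with $Q_3z=z$. For these vectors, $q(x)=c^2b(h)\le4c^2$ and $q(y)=2c^2a(M_3z)\le2c^2$. By (5), both $\|\Phi x\|^2$ and $\|\Phi y\|^2$ are at most $5c^2$. Therefore
$$\bar\gamma_{i3}\le\frac{c(\sqrt\lambda-0.0003)+5c^2}{1-5c^2}\le c\sqrt\lambda-0.0002c.$$
But $\gamma_{i3}=c\sqrt\lambda$ and $0.0002c>\varepsilon_0$. So this margin changes by more than $\varepsilon_0$, a contradiction. $\square$

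The obstruction does not depend on exact coincidences in the data. If $\|L-I\|\le\eta$, then $\operatorname{dist}(Lx,LN)$ and $\operatorname{dist}(x,N)$ agree within a factor $1\pm\eta$ for every subspace $N$. Replacing the classes by $LS_k$ therefore changes all margins, before and after projection, by $O(\eta)$. So the examples remain incompressible, with tolerance $\varepsilon_0/2$, throughout a neighborhood whose radius does not depend on $d$.

## 4 Analysis of Related Requirements

A bound depending only on $K$ returns if we use one-versus-rest margins or give up orthonormality. In both cases the bound is quadratic.

### 4.1 One-versus-rest margins

The construction in [1] uses one principal pair between $S_k$ and $C_k$ for each $k$. We determine the exact cost of keeping the corresponding margins.

**Theorem 3.** *Any $K$ independent subspaces admit a structure-preserving orthonormal $P$ with $m\le K^2$ and $\bar\gamma_k=\gamma_k$ for all $k$. For every $K\ge3$, some configuration requires $m=K^2$.*

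*Proof:* Put $s_k=\sqrt{1-\gamma_k^2}$. This is the minimum of $\operatorname{dist}(x,C_k)$ over unit vectors $x\in S_k$, and the minimizers are the first principal vectors in $S_k$.

Let $P$ be orthonormal and preserve structure. Given $x\in S_k$, choose $x'\in x+N_k$ closest to $C_k$. Then
$$\operatorname{dist}(\Pi x,\Pi C_k)=\operatorname{dist}(x,C_k+N_k)=\operatorname{dist}(x',C_k)\ge s_k\|x'\|\ge s_k\|\Pi x\|.$$
So $\bar\gamma_k\le\gamma_k$, and equality requires some first principal vector $v_k\in S_k$ to be orthogonal to $N$. This condition is also sufficient, because it gives $\|\Pi v_k\|=1$ and $\operatorname{dist}(\Pi v_k,\Pi C_k)\le s_k$.

For the upper bound, choose first principal vectors $v_1,\dots,v_K$ and set $N_j=S_j\cap\{v_1,\dots,v_K\}^\perp$. Each $N_j$ has codimension between $1$ and $K$ in $S_j$. The kernel $N=\bigoplus_jN_j$ then has the required properties.

For the lower bound, let $e_{kj}$ be the standard basis of $\mathbb R^{K^2}$, and define
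$$v_k=K^{-1/2}\sum_je_{kj},\qquad S_j=\operatorname{span}\bigl(\{v_j\}\cup\{e_{kj}:k\ne j\}\bigr).$$
This is an orthogonal sum of $K$ blocks, indexed by $k$, each consisting of $K$ independent lines. In block $k$ we have $\operatorname{dist}(v_k,C_k)=K^{-1/2}$ and $\operatorname{dist}(e_{kj},C_j)=2^{-1/2}$ for $j\ne k$. So for $K\ge3$ the only first principal vectors in $S_k$ are $\pm v_k$. The projections of $v_1,\dots,v_K$ onto $S_j$ span $S_j$. Hence every $N_j$ must be zero. $\square$

In this example the first principal pair for class $k$ consists of $v_k$ and $(K-1)^{-1/2}\sum_{j\ne k}e_{kj}$. Project onto the span of these $2K$ vectors, as prescribed by [1, Theorem 2]. For distinct $i,j,k$, the vectors $e_{ki}\in S_i$ and $e_{kj}\in S_j$ then have the same nonzero image. Thus every two projected classes intersect, and that theorem fails for each $K\ge3$. Its proof omits the case in which both vectors being compared project to zero on the chosen principal plane. The existence of some structure-preserving $P$ with $m\le2K$ is unaffected, since $K$ vectors suffice.

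### 4.2 Arbitrary projection matrices

A general linear map can send independent classes onto orthogonal axes, so avoiding an increase in the margins costs only $K$ dimensions. Keeping their values, and with them the information about which classes are similar, is much more expensive.

**Theorem 4.** *Let $K\ge2$, and allow any structure-preserving $P$.*

*(a) All pairwise margins can be kept exactly with $m\le K(K-1)$. Some configurations require $m\ge\lfloor K^2/2\rfloor$.*

*(b) For $0\le\varepsilon<1/2$, keeping all pairwise margins within $\varepsilon$ can require $m\ge(1-2\varepsilon)^2\lfloor K/2\rfloor^2/17$. For $\varepsilon\ge1/2$, $m=K$ suffices.*

*Proof:* Let $E_k$ denote the projector onto $\bar S_k$. Independence gives $m\ge\sum_k\operatorname{tr}E_k$. In each example below, the vectors named $e$ and $f$ form an orthonormal system.

(a) Choose a first principal pair for every two classes, and let $R_k$ be the span of the $K-1$ chosen vectors in $S_k$. By independence, there is a linear map that fixes each $R_k$ and annihilates each $S_k\cap R_k^\perp$. It keeps all pairwise margins and has rank at most $K(K-1)$.

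For the lower bound we use the complete bipartite pattern, as in the extremal example for set intersections [6]. Split the labels into sets $I,J$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Choose $\gamma\in(0,1)$ with $\gamma^2>1-1/K$. For $i\in I$ and $j\in J$, set
$$S_i=\operatorname{span}\{e_{ij}:j\in J\},\qquad S_j=\operatorname{span}\{\gamma e_{ij}+\sqrt{1-\gamma^2}\,f_{ij}:i\in I\}.$$
The margins are $0$ within each side and $\gamma$ across. If they are kept, the $E_j$ with $j\in J$ are mutually orthogonal, so for $i\in I$,
$$\operatorname{tr}E_i\ge\sum_{j\in J}\operatorname{tr}(E_iE_j)\ge|J|\gamma^2>|J|-1.$$
Thus $\operatorname{tr}E_i\ge|J|$, and symmetrically $\operatorname{tr}E_j\ge|I|$. Hence $m\ge2|I||J|=\lfloor K^2/2\rfloor$.

(b) We adapt Forster's spectral argument for sign matrices [7]. Let $t=\lfloor K/2\rfloor$. Let $H$ be a $t\times t$ submatrix of a Sylvester–Hadamard matrix of order less than $2t$, so that $\|H\|\le\sqrt{2t}$. Fix $\gamma\in(2\varepsilon,1)$.

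Take the $t$ lines spanned by $e_1,\dots,e_t$, together with $t$ classes $S_1,\dots,S_t$. The class $S_i$ has one basis vector for each $j$. This vector is $\gamma e_j+\sqrt{1-\gamma^2}\,f_{ij}$ if $H_{ij}=1$, and $f_{ij}$ otherwise. If $K$ is odd, add one orthogonal line. The margin between $S_i$ and the $j$th line is $\gamma$ if $H_{ij}=1$ and $0$ otherwise.

Let the unit vector $v_j$ span the image of the $j$th line. Then $v_j^TE_iv_j\ge(\gamma-\varepsilon)^2$ if $H_{ij}=1$, and $v_j^TE_iv_j\le\varepsilon^2$ otherwise. Let $\tau\in[0,1]$ be the midpoint of these two bounds. Put $\alpha_i=(E_i,-\tau)$ and $\beta_j=(v_jv_j^T,1)$, with the Frobenius inner product on the first component. Then
$$H_{ij}\langle\alpha_i,\beta_j\rangle\ge\tfrac12\gamma(\gamma-2\varepsilon),\qquad\sum_i\|\alpha_i\|^2\le\sum_{i=1}^t\operatorname{tr}E_i+t\le m,\qquad\sum_j\|\beta_j\|^2=2t.$$
Summing over $i$ and $j$ gives
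$$\tfrac12\gamma(\gamma-2\varepsilon)\,t^2\le\|H\|\sqrt m\sqrt{2t}\le2t\sqrt m.$$
So $m\ge\gamma^2(\gamma-2\varepsilon)^2t^2/16$, and the claim follows by taking $\gamma$ close to $1$.

For $\varepsilon\ge1/2$, send the classes onto $K$ independent lines whose pairwise margins all equal $1/2$. $\square$

## 5 Conclusion

For two classes, an orthogonal projection can keep both independence and separation in two dimensions. We showed that for a bounded number of classes it may be unable to remove even one dimension. For exact preservation of right angles, the transition occurs between five and six classes (Theorem 1). With eight classes the obstruction survives a dimension-free error (Theorem 2). Passing to one-versus-rest margins or to general linear maps restores a bound in terms of $K$, and that bound is quadratic (Theorems 3 and 4).

Our constant $\varepsilon_0$ is very small, and we have not tried to optimize it. We also leave open whether Theorem 2(a) holds with six or seven classes, and whether Theorem 2(b) holds with fewer than six.
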